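# Shortest Randomization Intervals under Monotone Sample Attrition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case randomization tests give finite-sample valid confidence intervals for a constant treatment effect when outcomes are missing informatively. Under monotone missingness, the Wilcoxon intervals of Li, Sheng and Yu (2025) can keep a positive length forever, as Lee bounds do. We ask how short any valid interval can be. We construct a distribution-free confidence set that, at every data distribution satisfying a mild crossing condition, matches the best valid set up to a factor of order $\log^2 n$ in sample size. We then find the optimal lengths in three settings. For standard normal outcomes whose response probabilities vary within a factor $e^\eta$, the optimal half-length has order $n^{-1/2}+\eta/\sqrt{\log(2+n\eta^2)}$, and we obtain the exact constant when $n\eta^2\to\infty$. In the Gaussian selection model with correlation $\rho$, one endpoint converges at the optimal rate $n^{-\rho^2/(1+\rho^2)+o(1)}$. If treatment does not in fact affect response, allowing for monotone missingness costs less than a factor of two in sample size for symmetric log-concave outcomes.

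## 1. Introduction

Randomization inference yields confidence statements that rest on the design alone. Attrition threatens this guarantee, because the units that respond under treatment may differ from those that respond under control. Li, Sheng and Yu (2025), henceforth LSY, restore it by imputing worst-case composite outcomes. They invert their tests to obtain intervals for a constant effect. They also relate the tests to the trimming bounds of Zhang and Rubin (2003) and Lee (2009), which they read as an indication of sharpness.

Trimming bounds, however, are sharp for an average of heterogeneous effects, whereas the intervals concern a constant effect. How short can a valid interval be? Must it keep a positive length when the response rates differ? What does monotone missingness cost when they agree? In LSY's Job Corps analysis, the two response rates at week 90 differ by 0.001, yet the interval under monotone missingness is 3.3 times as long as the complete-case interval.

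We show that a one-sided Hellinger distance determines which effects can be excluded. No valid procedure can exclude an effect at which this distance is much smaller than $1/n$. A single procedure excludes every effect at which it exceeds order $\log^2 n/n$. The procedure counts treated outcomes in blocks delimited by control outcomes, and its only input besides the data is the confidence level. For Gaussian outcomes, its length tends to zero at the best possible speed even when the response rates differ by a fixed amount.

Our results relate to three lines of work. The first is finite-sample inference for non-sharp nulls. Our validity argument is of the kind used by Caughey et al. (2023) and LSY. Chang and Yu (2026) give worst-case tests for the average effect among always-observed units. Bugni, Canay and Kim (2026) prove validity and power guarantees for permutation tests of general compatibility hypotheses, including the interval inequalities of Kitagawa (2015). Our addition is the optimal length, with matching bounds over all valid procedures.

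The second is identification under selection. Honoré and Hu (2020) show that a constant effect is restricted by a density inequality, which can be much tighter than Lee's bounds, particularly with thin tails. The identification statements below are in substance theirs; see also Kwon and Roth (2024). D'Haultfœuille, Maurel and Zhang (2018) estimate selection models from extreme quantiles by assuming that selection becomes unrelated to the covariates in the tail. Our coverage needs no tail assumption.

The third is robust and multiscale inference. Logarithmic rates resembling ours appear in Ma et al. (2024) and Luo and Gao (2024) for one-sample models in which the outcome distribution has a known form. Here that form is unknown and plays no part in validity. Our scale-dependent levels follow the idea of Dümbgen and Spokoiny (2001). Reducing a Hellinger distance to one set at a logarithmic cost is an idea of Bhatt et al. (2021) and Pensia, Jog and Loh (2024); Compton and Valiant (2025) use interval counts in a similar way for location estimation. Clipped scores go back to Huber (1965), and truncated rank tests appear in Follmann, Fay and Proschan (2009) and Wang, Chen and Li (2023).

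## 2. Framework and notation

### 2.1 Potential outcomes, missingness, and valid confidence sets

A completely randomized experiment assigns $n_1$ of $n$ units to treatment ($Z_i=1$) and $n_0$ to control. Let $n_*=\min(n_0,n_1)$. Unit $i$ has potential outcomes $Y_i(z)$ and potential response indicators $M_i(z)$. Its outcome $Y_i=Y_i(Z_i)$ is observed only when $M_i(Z_i)=1$.

**Assumption 1** (Monotone missingness). $M_i(1)\ge M_i(0)$ for all $i$.

Units with $M_i(0)=1$ are therefore *always observed*. Fix $\alpha\in(0,1)$. A possibly randomized confidence set $\mathcal C$ is *valid* if $\mathbb P(\tau\in\mathcal C)\ge1-\alpha$ for every fixed population that satisfies Assumption 1 and has $Y_i(1)-Y_i(0)=\tau$ for all $i$.

LSY's *one-step test* of $\tau=\delta$ subtracts $\delta$ from the observed treated outcomes, sets all missing outcomes to $+\infty$, and ranks the results with ties broken by index. It rejects for large $\sum_iZ_i\phi(\mathrm{rank}_i)$. By their Theorem 3, it is valid for every fixed nondecreasing $\phi$.

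Their *two-step test* (their Algorithm 1) also moves $\underline m$ observed treated outcomes to $+\infty$, chosen to minimize the statistic, and adds $\beta$ to the p-value. With probability at least $1-\beta$, $\underline m$ is at most the number of treated units with $M_i(1)>M_i(0)$.

### 2.2 A sampling model for evaluating length

We use a model only to evaluate length. The units are i.i.d., satisfy Assumption 1, and have constant effect $\tau$. Write

$$\mathbb P\{Y(0)\in A,\ M(z)=1\}=Q_z(A)=\int_Aq_z(y)\,dy,\qquad q_0\le q_1 .$$

The response rates are $r_z=Q_z(\mathbb R)$, with $0<r_0<1$. In asymptotic statements, $n_1/n\to\pi\in(0,1)$.

For a candidate effect $\delta=\tau-d$, the shifted treated outcomes $Y_i-\delta$ have sub-density $q_1(y-d)$. Define

$$H(d)=\int\Big(\sqrt{q_0(y)}-\sqrt{q_1(y-d)}\Big)_+^2dy,\qquad W(d)=\sup_{A\text{ an interval}}\Big(\sqrt{Q_0(A)}-\sqrt{Q_1(A-d)}\Big)_+^2 .$$

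Each vanishes exactly when $q_0\le q_1(\cdot-d)$ almost everywhere. The corresponding values $\tau-d$ form the identified set of Honoré and Hu (2020).

## 3. Missingness mechanisms

We consider two running examples. Below, $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $\bar\Phi=1-\Phi$.

**Example 1** (Bounded selection). $Y(0)$ has density $f$. Both response probabilities lie in $[a,ae^\eta]\subset(0,1]$ and may otherwise depend on the outcome arbitrarily:

$$af\le q_0\le q_1\le ae^{\eta}f. \tag{1}$$

The *corner* of this class is $q_0=af$, $q_1=ae^\eta f$, where $\eta=\log(r_1/r_0)$.

**Example 2** (Gaussian selection). $(Y(0),\nu)$ is standard bivariate normal with correlation $\rho\in(0,1)$, and $M(z)=\mathbb 1\{\gamma_z+\nu\ge0\}$ with $\gamma_0<\gamma_1$. LSY's reservation-wage example takes this form, after rescaling, when offered and reservation wages are independent normals and $\tau>0$.

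Even at the corner of Example 1, the existing Wilcoxon intervals do not shrink.

**Proposition 1.** *Let $q_z=r_zf$ with $r_0<r_1$ fixed. For some $d>0$, the one-step Wilcoxon test rejects $\tau-d$ with probability $o(1)$, and the two-step Wilcoxon test does so with probability at most $\beta+o(1)$.*

## 4. A confidence set based on blocks of control outcomes

Attrition under Assumption 1 can add treated outcomes to a region, relative to the always-observed units, but cannot remove any. A shortage of treated outcomes in any region is therefore evidence against the hypothesized effect.

Arrange $n_1$ ones and $n_0$ zeros uniformly at random. Let $G_k$ be the distribution function of the number of ones before the $k$th zero. Thus $G_k(x)$ is the hypergeometric probability of at least $k$ zeros in the first $k+x$ positions.

**Algorithm 1** (Testing $\tau=\delta$).

1. Sort the observed control outcomes as $X_1\le\dots\le X_m$. Subtract $\delta$ from the observed treated outcomes.
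2. For $1\le i<j\le m$, let $N_{ij}$ count the shifted treated outcomes in $[X_i,X_j]$. Reject if $G_{j-i}(N_{ij})\le\alpha/n^2$.
3. For each integer $l\ge1$ with $1\le k=\lfloor n_0/2^l\rfloor\le m$, let $N_k^-$ count the shifted treated outcomes in $(-\infty,X_k]$, and let $N_k^+$ count those in $[X_{m+1-k},\infty)$. Reject if $G_k(N_k^-)$ or $G_k(N_k^+)$ is at most $\alpha/\{4l(l+1)\}$.

Let $\widehat{\mathcal C}$ be the set of $\delta$ that are not rejected, and let $\hat L=\inf\widehat{\mathcal C}$ and $\hat U=\sup\widehat{\mathcal C}$.

**Theorem 1.** *The set $\widehat{\mathcal C}$ is valid. The tests based on $N_k^-$ remain valid if the always-observed units have effects at most $\delta$. Those based on $N_k^+$ remain valid if these effects are at least $\delta$.*

**Remark 1.** The upper bounds in Theorems 3 and 4 use only step 3. The same rates therefore hold for a lower confidence limit on the largest individual effect and an upper limit on the smallest. Neither limit needs constant effects for its validity.

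## 5. Optimality under general monotone missingness

**Assumption 2** (Finitely many crossings). There is $K\ge1$ such that, for all $d\in\mathbb R$ and $t\in(0,1)$, the set $\{y:q_1(y-d)<tq_0(y)\}$ is a union of at most $K$ intervals, up to a null set.

This holds with $K=1$ when $q_0$ and $q_1$ are multiples of one log-concave density. By o-minimality (Speissegger, 1999), it holds for some $K$ whenever both are given by finitely many formulas built from polynomials, $\exp$, $\log$ and $\Phi$.

**Theorem 2.**

*(a) Every valid set $\mathcal C$ satisfies, for all $d$,*

$$\mathbb P(\tau-d\in\mathcal C)\ge1-\alpha-\sqrt{n_0H(d)/(1-r_0)} .$$

*(b) Let $n_*\ge3$ and $n^2\ge2/\alpha$. With probability at least $1-4/n_*$, every $d$ with $\tau-d\in\widehat{\mathcal C}$ satisfies*

$$W(d)\le\frac{169\log n}{n_*},\qquad\text{and, under Assumption 2,}\qquad H(d)\le\frac{169K\log^2n}{n_*}.$$

To compare the two parts, take any valid competitor, even one designed with knowledge of $q_0$ and $q_1$. Give it any number of treated units and at most $\varepsilon^2(1-r_0)n_*/(169K\log^2n)$ controls. Each effect allowed by the bound on $H$ in (b) is then retained by the competitor with probability at least $1-\alpha-\varepsilon$.

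Part (b) is informative without Assumption 2. The function $W$ is lower semicontinuous, is positive off the identified set, and stays away from zero as $|d|\to\infty$. Hence $\widehat{\mathcal C}$ lies within any fixed neighborhood of the identified set with probability tending to one.

## 6. Optimal lengths under specific missingness mechanisms

### 6.1 Bounded selection

Let $F$ be the distribution function of $f$, and put $\lambda(u)=f(F^{-1}(u))/u$.

**Assumption 3** (Left tail). The density $f$ is positive and log-concave on $\mathbb R$. For some $\lambda_0>0$ and $\kappa\ge0$, $\lambda(u)\sim\lambda_0\{\log(1/u)\}^\kappa$ as $u\downarrow0$.

The normal density with standard deviation $\sigma$ has $(\lambda_0,\kappa)=(\sqrt2/\sigma,1/2)$. The standard logistic density has $(1,0)$.

**Theorem 3.** *In Example 1, fix $a\in(0,1)$ and $f$ satisfying Assumption 3, and let $\eta=\eta_n$.*

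*(a) Suppose $n\eta^2\to\infty$, and put*

$$d_n=\frac{\eta}{\lambda_0\{\log(n\eta^2)\}^\kappa}.$$

*For every $\varepsilon\in(0,1)$, $\mathbb P\{\hat L\ge\tau-(1+\varepsilon)d_n\}\to1$ uniformly over (1). At the corner, every valid set contains $\tau-(1-\varepsilon)d_n$ with probability at least $1-\alpha-o(1)$.*

*(b) Suppose $n\eta^2$ is bounded. Then $(\tau-\hat L)_+=O_{\mathbb P}(n^{-1/2})$ uniformly over (1). At the corner, every valid set contains $\tau-\varepsilon n^{-1/2}$ with probability at least $1-\alpha-C\varepsilon$, where $C$ depends only on $a$ and $f$.*

*The mirror statements hold for $\hat U$ under the same condition on the right tail.*

For normal outcomes with $n\eta^2\to\infty$, the optimal half-length is therefore

$$(1+o(1))\,\frac{\sigma\eta}{\sqrt{2\log(n\eta^2)}} .$$

It tends to zero for fixed $\eta$, in contrast with Proposition 1. Algorithm 1 attains the constant without knowing $f$, $a$ or $\eta$. Within Assumption 3, exponential tails are the boundary: for logistic outcomes the optimal half-length tends to $\eta$.

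### 6.2 Gaussian selection

In Example 2, nearly all units with high outcomes respond in both arms. This produces a polynomial rate on one side.

**Theorem 4.** *In Example 2, let $\xi=\rho^2/(1+\rho^2)$ and $\varepsilon\in(0,\xi)$.*

*(a) $\mathbb P(\hat U\le\tau+n^{-\xi+\varepsilon})\to1$.*

*(b) Every valid set contains $\tau+n^{-\xi-\varepsilon}$ with probability at least $1-\alpha-o(1)$.*

*(c) There is $d>0$ such that, for all $n$, every valid set contains $\tau-d$ with probability at least $1-\alpha$.*

Stronger selection thus speeds up the upper limit, and the exponent approaches $1/2$ as $\rho\to1$. For negative correlation, the two endpoints exchange roles.

### 6.3 Equal response in both arms

Suppose that $q_0=q_1=rf$, where $f$ is now the density among respondents. Treatment does not affect response, but the analyst is only willing to assume monotonicity. Let $f$ be positive and log-concave, with score $s=-f'/f$ and Fisher information $I=\mathbb E_fs^2<\infty$. Let $c>0$ be the unique solution of

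$$r\,\mathbb E_f(s-c)_+=(1-r)c,\qquad\text{and put}\qquad I_r=r\,\mathbb E_f\{s\min(s,c)\}.$$

Let $z_\alpha=\Phi^{-1}(1-\alpha)$. A test has *efficacy* $\mathcal E$ if, for every $\theta>0$, it rejects $\tau-\theta/\sqrt n$ with limiting probability $\Phi(\theta\sqrt{\pi(1-\pi)\mathcal E}-z_\alpha)$. The classical optimum for a complete-case analysis is $rI$.

**Theorem 5.**

*(a) Every sequence of valid sets satisfies, for $\theta>0$,*

$$\limsup_n\mathbb P(\tau-\theta/\sqrt n\notin\mathcal C)\le\Phi\big(\theta\sqrt{\pi(1-\pi)I_r}-z_\alpha\big).$$

*(b) The one-step test with $\phi(j)=J(j/(n+1))$ has efficacy $I_r$ when $J(v)=\min\{s(F^{-1}(v/r)),c\}$ for $v<r$ and $J(v)=c$ for $v\ge r$.*

*(c) If $f$ is symmetric, then $I_r>rI/2$, and $I_r/(rI)\to1/2$ as $r\downarrow0$.*

*(d) Relative to the complete-case Wilcoxon test, the one-step test has efficacy $r^3$ with $J(v)=v$, and $1/(4-3r)$ with $J(v)=\min(v,r)$, for every such $f$.*

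The scores in (b) and (d) require an advance guess of $r$, and those in (b) also of $f$. A wrong guess affects power only.

In the Job Corps data at week 90, $r\approx0.46$. Part (d) predicts that a Wilcoxon interval is $r^{-3/2}\approx3.2$ times as long as the complete-case interval. The intervals in LSY's Table 4 have lengths 0.129 and 0.039, a ratio of 3.3, which agrees if the Wilcoxon statistic was used there. Capping the ranks at $rn$ lowers the predicted ratio to 1.6. For normal outcomes $I_r/(rI)=\Phi(c)\approx0.60$, so the best possible ratio is about 1.3. These are asymptotic predictions; we have not reanalyzed the data.

## 7. Discussion

Under monotone missingness, trimming bounds do not determine how short a valid interval for a constant effect can be. The function $H$ does, up to a logarithmic factor in sample size. The optimal length may be parametric, polynomial, logarithmic or bounded away from zero.

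Three points remain open. We do not know the smallest possible logarithmic factor in Theorem 2. When $n\eta^2$ has a finite positive limit, we have the rate but not the constant. The levels in Algorithm 1 were chosen for simple proofs, and we have not studied its performance in moderate samples. Because Theorems 2–4 hold at every fixed level, one can spend a small part of $\alpha$ on Algorithm 1 and the rest on the tests of Theorem 5, keeping the rates of the former and nearly all the efficiency of the latter.

# Supplementary Material

## A1. Useful lemmas

Write $F_z(y)=Q_z((-\infty,y])$ and $S_z(y)=Q_z([y,\infty))$.

**Lemma A1.**

*(a) If $B\sim\mathrm{Bin}(N,u)$ and $t\ge0$, each of the events $\pm(\sqrt{B/N}-\sqrt u)\ge t$ has probability at most $e^{-Nt^2}$.*

*(b) $G_k(x)\le2\exp\{-n_*(\sqrt{k/n_0}-\sqrt{x/n_1})_+^2/4\}$.*

*(c) Take $N\ge3$ independent, possibly missing, observations whose observed part has atomless sub-distribution $Q$. Let $\hat Q(A)$ be the number observed in $A$, divided by $N$. With probability at least $1-2/N$, every interval $A$ satisfies $|\hat Q(A)^{1/2}-Q(A)^{1/2}|\le4\sqrt{\log N/N}$.*

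**Lemma A2.** *There is an absolute constant $C_0$ with the following property. Let $0<u\le r_0$ and $0<x\le1$ satisfy $n_*ux^2\ge C_0\log\{\log(8/u)/\alpha\}$. If $F_1(y-d)\le e^{-x}F_0(y)$ whenever $F_0(y)\le u$, then*

$$\mathbb P(\hat L\ge\tau-d)\ge1-2e^{-n_*ux^2/C_0}.$$

*If $S_1(y+d)\le e^{-x}S_0(y)$ whenever $S_0(y)\le u$, the same bound holds for $\mathbb P(\hat U\le\tau+d)$.*

**Lemma A3.** *Let $f$ be positive and log-concave. At the corner of (1), for $d>0$,*

$$H(d)\le\frac14\int_0^1\{d\lambda(u)-\eta\}_+^2\,du .$$

## A2. Proofs of the main results

**Proof of Proposition 1.** Let $m^c$ be the number of treated units with $M_i(1)>M_i(0)$. Then $m^c/n_1\to r_1-r_0$ in probability. Make the one-step imputation and also move the $m^c$ largest observed treated outcomes to $+\infty$. Let $T$ be the resulting number of pairs in which a treated unit outranks a control. The one-step count is at most $T$, and so is the two-step count when $\underline m\le m^c$.

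By exchangeability, ties at $+\infty$ may be regarded as broken at random. Let $V'$ have density $f$. Independently, let $V$ follow $f$ conditioned on its lowest $r_0/r_1$ fraction. The law of large numbers gives, in probability,

$$\frac{T}{n_0n_1}\to r_0^2\,\mathbb P(V+d>V')+r_0(1-r_0)+\frac{(1-r_0)^2}2=\frac12+r_0^2\Big\{\mathbb P(V+d>V')-\frac12\Big\}.$$

At $d=0$, $\mathbb P(V>V')=r_0/(2r_1)<1/2$. By continuity, the limit is below $1/2$ for small $d>0$. The normalized reference distribution concentrates at $1/2$, so the upper tail probability at $T$ tends to one. ∎

**Proof of Theorem 1.** Fix the population and let $\delta=\tau$. List the always-observed units first, in increasing order of $Y_i(0)$ with ties broken by index, followed by the other units. This list is nonrandom. Read along it, $Z$ is a uniform arrangement of ones and zeros.

For $0\le i<j\le n_0$, let $B_{ij}$ be the number of ones between the $i$th and $j$th zeros, where $i=0$ denotes the start. The $n_0+1$ gap sizes are uniform over the compositions of $n_1$ into nonnegative parts, hence exchangeable. So $B_{ij}$ has distribution function $G_{j-i}$, and $\mathbb P\{G_{j-i}(B_{ij})\le t\}\le t$.

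The first $m$ zeros are the observed controls. If $j\le m$, every one before the $j$th zero is an always-observed treated unit, whose shifted outcome is $Y_i(0)$. Hence $N_{ij}\ge B_{ij}$ and $N_k^-\ge B_{0k}$ whenever these tests are performed. Each test therefore rejects with probability at most its nominal level. For $N_k^+$, list the always-observed units in decreasing order instead. The levels sum to less than $\alpha/2$ in step 2 and to at most $\alpha/2$ in step 3.

If the always-observed effects are at most $\delta$, the shifted outcomes of these units are at most $Y_i(0)$, and $N_k^-\ge B_{0k}$ still holds. The other direction is symmetric. ∎

**Proof of Theorem 2.** (a) Put $\tilde q_1=q_1(\cdot-d)$ and $\tilde q_0=\min(q_0,\tilde q_1)$. Consider i.i.d. units with constant effect $\tau-d$ and the following three types:

- always-observed units, whose $Y(0)$ has sub-density $\tilde q_0$;
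- units observed only under treatment, with sub-density $\tilde q_1-\tilde q_0$;
- never-observed units, of total mass $1-r_1$.

Every realized population satisfies Assumption 1. So $\mathcal C$ contains $\tau-d$ with probability at least $1-\alpha$ in this model.

Treated observations have the same law as in the true model. For a control, the mass $\mu=\int(q_0-\tilde q_1)_+$ has moved to "missing". On $\{q_0>\tilde q_1\}$ we have $\sqrt{q_0}+\sqrt{\tilde q_1}\le2\sqrt{q_0}$, so Cauchy–Schwarz gives $\mu^2\le4r_0H(d)$. The squared Hellinger distance $\int(\sqrt p-\sqrt{p'})^2$ between the two laws of one control is thus

$$H(d)+\big(\sqrt{1-r_0+\mu}-\sqrt{1-r_0}\big)^2\le H(d)+\frac{\mu^2}{4(1-r_0)}\le\frac{H(d)}{1-r_0}.$$

Squared Hellinger distance is subadditive over independent observations, and total variation is at most Hellinger distance. This proves (a).

(b) Let $\epsilon_n=\sqrt{\log n/n_*}$. Condition on $Z$ and work on the event that Lemma A1(c) holds in both arms. This event has probability at least $1-4/n_*$ and does not depend on $d$.

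Suppose $W(d)>169\epsilon_n^2$. Choose an interval $A$ with $\sqrt{Q_0(A)}-\sqrt{Q_1(A-d)}>13\epsilon_n$. Let $X_i,\dots,X_j$ be the observed controls in $A$. Since $n_0^{-1/2}\le\epsilon_n$ and $[X_i,X_j]\subset A$,

$$\sqrt{(j-i)/n_0}\ge\sqrt{Q_0(A)}-5\epsilon_n>0,\qquad\sqrt{N_{ij}/n_1}\le\sqrt{Q_1(A-d)}+4\epsilon_n .$$

The two left sides differ by more than $4\epsilon_n$. By Lemma A1(b), $G_{j-i}(N_{ij})\le2n^{-4}\le\alpha/n^2$, so $\tau-d$ is rejected. This proves the first bound.

For the second, let $v(y)=(1-\sqrt{q_1(y-d)/q_0(y)})_+$ where $q_0>0$, and $v=0$ elsewhere. Fix $t\in(0,1)$. By Assumption 2, $\{v>t\}$ contains, up to a null set, an interval $A$ with $Q_0(A)\ge Q_0(v>t)/K$. On it, $Q_1(A-d)\le(1-t)^2Q_0(A)$. Hence

$$t^2Q_0(v>t)\le KW(d)\le w:=169K\epsilon_n^2 .$$

If $w\le1$, then, because $w\ge e/n$,

$$H(d)=\int_0^12t\,Q_0(v>t)\,dt\le\int_0^12t\min(1,w/t^2)\,dt=w\{1+\log(1/w)\}\le w\log n .$$

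If $w>1$, then $H(d)\le1\le w\log n$. ∎

**Proof of Theorem 3.** Since $f$ is log-concave, so is $F$, and $\lambda$ is nonincreasing. Let $w\in(0,1)$ and $d>0$. If $F_0(y)\le aw$, then $F(y)\le w$, and

$$F_1(y-d)\le ae^\eta F(y-d)\le ae^{\eta-d\lambda(w)}F(y)\le e^{\eta-d\lambda(w)}F_0(y).$$

Lemma A2 is therefore available with $u=aw$ and any $0<x\le\min\{d\lambda(w)-\eta,1\}$, uniformly over (1).

(a) Write $D=n\eta^2$. For the upper bound, take $d=(1+\varepsilon)d_n$ and $w=D^{-1+\zeta}$. Here $\zeta\in(0,1)$ is chosen so that $(1+\varepsilon)(1-\zeta)^\kappa>1+\varepsilon/2$. For large $n$, we may take $x=\min(\varepsilon\eta/2,1)$. Since $\eta\le\log(1/a)$, $n_*ux^2$ is at least a constant times $D^\zeta$. This diverges faster than $\log\log(8/u)$, so Lemma A2 gives the claim.

For the lower bound, take $d=(1-\varepsilon)d_n$ and $w=D^{-1-\zeta}$, where now $\zeta>0$ satisfies $(1-\varepsilon)(1+\zeta)^\kappa<1$. For large $n$, $d\lambda(u)\le\eta$ for all $u\ge w$. By Lemma A3,

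$$nH(d)\le\frac{nd^2}4\int_0^w\lambda(u)^2du=O\big(nd^2w\{\log(1/w)\}^{2\kappa}\big)=O(D^{-\zeta}).$$

Now apply Theorem 2(a).

(b) Take $w=1/2$ and $d=\theta/\sqrt n$. For large fixed $\theta$ and large $n$, we may take $x=d\lambda(1/2)/2$. Then $n_*ux^2$ is at least a constant times $\theta^2$, and Lemma A2 gives the upper bound. Lemma A3 gives $nH(\varepsilon/\sqrt n)\le(\varepsilon^2/4)\int_0^1\lambda^2$, and the integral is finite. Theorem 2(a) gives the lower bound.

The statements for $\hat U$ follow by changing the sign of the outcomes. ∎

**Proof of Theorem 4.** Let $\omega=\sqrt{1-\rho^2}$, $\Gamma=\gamma_1-\gamma_0$ and $b(y)=(\gamma_0+\rho y)/\omega$. Then

$$q_0(y)=\varphi(y)\Phi(b(y)),\qquad q_1(y)=\varphi(y)\Phi(b(y)+\Gamma/\omega).$$

Put $y_n=\sqrt{2(1-2\xi)\log n}$. Since $(1-2\xi)\rho^2/\omega^2=\xi$,

$$S_0(y_n)=n^{-(1-2\xi)+o(1)},\qquad\bar\Phi(b(y_n))=n^{-\xi+o(1)}.$$

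(a) Let $h=n^{-\xi+\varepsilon}$. For $y\ge y_n$,

$$S_1(y+h)\le\bar\Phi(y+h)\le e^{-hy_n}\bar\Phi(y),\qquad S_0(y)\ge\Phi(b(y_n))\bar\Phi(y).$$

Because $-\log\Phi(b(y_n))=o(h)$ and $y_n\to\infty$, we have $S_1(y+h)\le e^{-h}S_0(y)$ for all $y\ge y_n$ once $n$ is large. Apply Lemma A2 with $u=S_0(y_n)$ and $x=h$, for which $n_*ux^2=n^{2\varepsilon+o(1)}$.

(b) Let $h=n^{-\xi-\varepsilon}$ and $R(y)=\log\{q_1(y)/q_0(y)\}$. The function $R$ is positive, and it is decreasing because $\Phi$ is log-concave. Also $R(y_n)\sim\bar\Phi(b(y_n))=n^{-\xi+o(1)}$. Since $b$ is increasing,

$$q_1(y+h)\ge q_0(y)\exp\{R(y)-hy-h^2/2\}.$$

For large $n$ and all $y\le y_n$, the exponent is at least $R(y_n)-hy_n-h^2/2>0$. These $y$ contribute nothing to $H(-h)$. For $y>y_n$, use $R\ge0$ and $1-e^{-t}\le t$ to get

$$H(-h)\le\frac{h^2}4\int_{y_n}^\infty(y+1)^2\varphi(y)\,dy=n^{-1-2\varepsilon+o(1)}.$$

Now apply Theorem 2(a).

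(c) For $0<d\le\Gamma/2$,

$$\log\frac{q_1(y-d)}{q_0(y)}\ge dy-\frac{d^2}2+R_0(y),\qquad R_0(y)=\log\frac{\Phi(b(y)+\Gamma/(2\omega))}{\Phi(b(y))}.$$

The function $R_0$ is positive and continuous, and it grows linearly as $y\to-\infty$. So $R_0(y)\ge c_0(1+|y|)$ on $y\le1$, for some $c_0>0$. Take $d\le\min(c_0,\Gamma/2,2)$. For $y\le1$, $|dy-d^2/2|\le d(1+|y|)\le R_0(y)$. For $y\ge1$, $dy-d^2/2\ge0$. Hence $H(d)=0$, and Theorem 2(a) applies. ∎

**Proof of Theorem 5.** We use two classical facts about two samples drawn from $n^{-1/2}$-perturbations of a common law $P$ that are differentiable in quadratic mean. Norms are in $L^2(P)$.

1. Suppose the treated and control scores are $(g_1,g_0)$ under one hypothesis and $(g_1',g_0')$ under another. Then level-$\alpha$ tests between them have limiting power at most $\Phi(\Sigma-z_\alpha)$, where $\Sigma^2=\pi\|g_1-g_1'\|^2+(1-\pi)\|g_0-g_0'\|^2$ (van der Vaart, 1998, Theorem 7.2, with the Neyman–Pearson lemma).
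2. Suppose $P$ is uniform on $(0,1)$ and the scores are $(\theta g,0)$. Let $J$ be nondecreasing, nonconstant and square integrable, with $\int Jg>0$. Then the rank test with scores $J(j/(n+1))$ has efficacy $(\int Jg)^2/\mathrm{Var}(J)$ (van der Vaart, 1998, Theorem 13.5, with Le Cam's third lemma).

Let $P$ be the law of a control observation on $\mathbb R\cup\{\mathrm{NA}\}$. On $\mathbb R$, put $g=s$ and $\psi=\min(s,c)$. At NA, put $g=0$ and $\psi=c$. After subtracting $\delta=\tau-\theta/\sqrt n$ from the treated outcomes, the true scores are $(\theta g,0)$.

The equation defining $c$ says that $\mathbb E_P\psi=0$. The function $g-\psi$ has mean zero, is nonnegative on $\mathbb R$, and vanishes wherever $\psi\ne c$. Hence $\mathbb E_P\{\psi(g-\psi)\}=0$, and $\|\psi\|^2=\mathbb E_P(\psi g)=I_r$.

(a) Choose bounded mean-zero functions $h_0$ and $h_1$, with $h_1\ge0$ on $\mathbb R$, that approximate $\pi\theta\psi$ and $\theta(g-\psi)$ in $L^2(P)$. They are obtained by truncating and then adjusting the value at NA.

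Give the controls the law $(1+h_0/\sqrt n)P$, and give the shifted treated observations the law $(1+(h_0+h_1)/\sqrt n)P$. The second dominates the first on $\mathbb R$. As in the proof of Theorem 2(a), they arise from a model with constant effect $\delta$ and monotone missingness. In that model, $\delta$ is excluded with probability at most $\alpha$. Fact 1 applies with

$$\Sigma^2=\pi\|\theta g-h_0-h_1\|^2+(1-\pi)\|h_0\|^2 .$$

As the approximations improve, this tends to $\{\pi(1-\pi)^2+(1-\pi)\pi^2\}\theta^2I_r=\pi(1-\pi)\theta^2I_r$.

(b) By exchangeability, ties at $+\infty$ may be broken at random. The ranks are then those of $V_i=rF(Y_i-\delta Z_i)$ for observed units and of independent uniform variables on $(r,1)$ for missing units. For controls, $V_i$ is uniform on $(0,1)$. On this scale, $g(v)=s(F^{-1}(v/r))\mathbb 1\{v<r\}$, and $\psi$ is the stated $J$, which is nondecreasing. Fact 2 gives efficacy $I_r^2/I_r=I_r$.

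(c) By symmetry, $\mathbb E_f(s^2;s<0)=I/2$. Therefore

$$I_r/r=I/2+\mathbb E_f\{s\min(s,c);\,s>0\}.$$

The last term is positive. It tends to zero as $r\downarrow0$, because $c\le r\,\mathbb E_fs_+/(1-r)$.

(d) For both choices of $J$, integration by parts gives $\int Jg=r^2\int Fsf=r^2\int f^2$. The two variances are $1/12$ and $r^3(4-3r)/12$. Apply Fact 2 and divide by the complete-case Wilcoxon efficacy $12r(\int f^2)^2$. ∎

## A3. Proofs of the useful lemmas

**Proof of Lemma A1.** (a) Use the Chernoff bound. The Kullback–Leibler divergence of Bernoulli($v$) from Bernoulli($u$) is at least their squared Hellinger distance, which is at least $(\sqrt v-\sqrt u)^2$.

(b) Generate the arrangement by sorting independent uniform variables attached to the zeros and ones. Assume $k/n_0>x/n_1$, since otherwise the bound is trivial. Let $\sqrt u$ be the midpoint of $\sqrt{k/n_0}$ and $\sqrt{x/n_1}$. If at most $x$ ones precede the $k$th zero, then either at least $k$ zeros or at most $x$ ones lie in $[0,u]$. Apply (a) to each event.

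(c) Cut $\mathbb R$ into at most $N$ consecutive cells, each of $Q$-mass at most $1/N$. There are at most $N^2$ nonempty unions of consecutive cells. By (a), with probability at least $1-2/N$, all of them have square-root deviation at most $\sqrt{3\log N/N}$. Every interval $A$ lies between two such unions, the inner one possibly empty, whose masses are within $2/N$ of $Q(A)$. This adds at most $\sqrt{2/N}$ to the deviation. ∎

**Proof of Lemma A2.** Choose $l\ge1$ such that $v=2^{-l}$ lies in $(u/4,u/2]$. Put $k=\lfloor n_0v\rfloor$, $\chi=x/4$ and $t=\chi\sqrt v/8$. Note that $e^{-x}\le(1-\chi)^2$. Since $l+1\le\log_2(8/u)$, a sufficiently large $C_0$ ensures

$$n_*\chi^2v\ge16\log\{8l(l+1)/\alpha\}\ge16 .$$

In particular, $k\ge1$ and $n_0^{-1/2}\le\chi\sqrt v/4$.

Choose $y$ with $\sqrt{F_0(y)}=\sqrt v+t$, so that $F_0(y)<u$. By Lemma A1(a), with probability at least $1-2e^{-n_*t^2}$, both of the following hold:

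- At least $n_0v$ observed controls are at most $y$. Hence $k\le m$ and $X_k\le y$.
- The number $N$ of observed treated units with $Y_i(0)\le y-d$ satisfies $\sqrt{N/n_1}\le(1-\chi)(\sqrt v+t)+t$.

On this event, $N_k^-\le N$ for every $\delta\le\tau-d$, and

$$\sqrt{k/n_0}-\sqrt{N/n_1}\ge\chi\sqrt v-2t-n_0^{-1/2}\ge\chi\sqrt v/2 .$$

Lemma A1(b) gives $G_k(N_k^-)\le2e^{-n_*\chi^2v/16}\le\alpha/\{4l(l+1)\}$. So every such $\delta$ is rejected. Finally, $t^2\ge ux^2/4096$, which gives the stated probability. The statement for $\hat U$ follows by changing signs. ∎

**Proof of Lemma A3.** Let $\ell=f'/f$, which exists almost everywhere. Integrating the derivative of $t\mapsto e^{\eta t/2}\sqrt{f(y-td)}$ over $[0,1]$ gives

$$\sqrt{f(y)}-e^{\eta/2}\sqrt{f(y-d)}=\frac12\int_0^1e^{\eta t/2}\sqrt{f(y-td)}\,\{d\ell(y-td)-\eta\}\,dt .$$

Take positive parts, square, and apply Jensen's inequality and Fubini's theorem. This yields

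$$H(d)\le\frac{ae^\eta}4\int(d\ell-\eta)_+^2f .$$

Here $ae^\eta\le1$. Since $f/F$ is nonincreasing, $\ell\le f/F=\lambda\circ F$ almost everywhere. Substituting $u=F(y)$ completes the proof. ∎
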